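# Sure Diagnostics for Markov Chain Monte Carlo along an Exponential Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geyer (1992) suggested that convergence of a Markov chain sampler can be guaranteed by approaching it in small steps from a sampler known to mix rapidly. This article determines what such a guarantee costs when the stationary distributions form an exponential family with a statistic bounded by $d$, and the samplers are examined only by simulation. With no further assumption the cost is exponential in $d$. Suppose, however, that the normalizing constant has at most $k$ zeros in a bounded convex complex neighborhood of the parameter interval, with the neighborhood and the even number $k$ fixed. If draws can be trusted on an initial subinterval, there is a diagnostic that is valid however slowly the other samplers mix. It uses $d^{(k+2)/\omega-1+o(1)}$ draws, where $\omega$ is a harmonic measure, plus a number of steps nearly proportional to $d$ times the unknown relaxation time. The exponent is optimal. If only one parameter value is trusted, the first term becomes $\exp\{\Theta(\log^2 d)\}$. With a trusted subinterval, the same bound on zeros also gives a randomized polynomial-time approximation of the normalizing constant, even where the samplers mix exponentially slowly.

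*Key words and phrases:* Markov chain, Monte Carlo, convergence diagnostic, normalizing constant, Lee–Yang zeros, harmonic measure, annealing.

## 1. INTRODUCTION

The usual diagnostics for Markov chain Monte Carlo can raise an alarm, but they cannot give an all-clear. A region that the chain has never entered leaves no trace in the output. Geyer (1992), adapting an idea of Applegate, Kannan and Polson (1990), proposed a way around this. One joins the sampler of interest to a trusted sampler by a continuous family and moves along the family gradually, checking each run against its predecessors. He called this a "sure diagnostic," but gave no specific procedure or proof.

This article studies the proposal for families with stationary distributions

$$
\pi_\theta(dx)=\frac{e^{\theta U(x)}}{Z(\theta)}\,\pi_0(dx),\qquad 0\le\theta\le1,\qquad |U|\le d. \tag{1.1}
$$

The target is $\pi_1$, and the samplers are trusted for $0\le\theta\le b$. In a spin system $d$ is typically proportional to the number of sites, so a useful procedure should cost a power of $d$.

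Continuity is not enough, for a familiar reason: a mode with negligible probability on the trusted interval can take over later without ever being visited (compare Woodard, Schmidler and Huber, 2009). Since Lee and Yang (1952), such phase transitions have been associated with complex zeros of $Z$. We show that a bound on the number of zeros, which says nothing about the samplers, is enough for a sure diagnostic, and we find its cost (Table 1).

**TABLE 1**

*Worst-case cost of certifying convergence when the samplers in fact mix perfectly*

| Trusted parameters | Zeros of $Z$ in a fixed neighborhood of $[0,1]$ | Simulation steps |
|---|---|---|
| Point or interval | Unrestricted | $\exp\{\Theta(d)\}$ |
| Point | At most $k$ (fixed, even) | $\exp\{\Theta(\log^2d)\}$ |
| Interval | At most $k$ (fixed, even) | $d^{(k+2)/\omega-1+o(1)}$ |

The method has two stages. First $Z$ is estimated very accurately on the trusted interval and continued analytically to $\theta=1$. Then the samplers are run along the family, and the importance weights of the runs are compared with $Z(1)$. Probability that the runs have missed shows up as a shortfall in the weights.

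Earlier guarantees need other information. Coupling from the past (Propp and Wilson, 1996) is efficient given structure such as monotonicity. The intervals of Hsu et al. (2017) require runs at least as long as the number of states. The method of Grosse, Ancha and Roy (2016) needs an exact draw from the target, and the certificates of Hu (2026) concern independence samplers. Bhatnagar, Bogdanov and Mossel (2011) show that diagnosis is computationally hard in general, and Matsui Smola (2026) shows that finite checklists cannot certify convergence.

Both stages have predecessors. The weights are those of Jarzynski (1997) and Neal (2001), and Vaikuntanathan and Jarzynski (2009) observed that, together with $Z(1)$, they bound the distance from equilibrium. Barvinok (2016) approximates $Z$ in zero-free regions from exact Taylor coefficients. This typically takes quasipolynomial time, which Patel and Regts (2017) reduce to polynomial time on graphs of bounded degree. Analytic continuation of simulation output is used in lattice field theory (de Forcrand and Philipsen, 2002), and its conditioning is analyzed by Demanet and Townsend (2019) and Trefethen (2020). Extremal analytic functions also determine the sample size in population recovery (Polyanskiy, Suresh and Wu, 2017). When every parameter value is trusted, the cost of estimating $Z$ is well understood (Štefankovič, Vempala and Vigoda, 2009; Kolmogorov, 2018).

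The contributions here are a diagnostic that needs only a count of zeros at unknown locations, its exact exponent, and lower bounds showing that no use of the intermediate samplers can improve that exponent.

## 2. THE COST OF A SURE DIAGNOSTIC

A *family* consists of distributions (1.1) on a standard Borel space, with $d\ge2$, and Markov kernels $P_\theta$ that leave $\pi_\theta$ invariant. It has *relaxation time at most* $\tau\ge1$ if every $P_\theta$ has norm at most $1-1/\tau$ on the mean-zero functions in $L^2(\pi_\theta)$. Fix $0\le b<1$ and put $I=[0,b]$.

An *experiment* is a randomized procedure that knows $d$ and learns about the family through two kinds of request:

- an independent draw from $\pi_\theta$ for some $\theta\in I$, called a *trusted draw*;
- one step of $P_\theta$, for any $\theta\in[0,1]$, from a state already obtained.

Each request returns a state and its value of $U$, and requests may be chosen adaptively. Multiple runs, tempering and resampling are all allowed. The experiment either runs forever or stops with a state $Y$. It is *$\varepsilon$-sure* on a class of families if, for each family in the class,

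$$
\Pr(\text{the experiment stops and }Y\in A)\le\pi_1(A)+\varepsilon
\qquad\text{for all measurable }A. \tag{2.1}
$$

Thus it may decline to answer, but if it stops almost surely, the law of $Y$ is within $\varepsilon$ of $\pi_1$ in total variation.

Fix a bounded convex open set $\Omega\subset\mathbb C$ that contains $[0,1]$ and is symmetric about the real axis. Let $\mathcal F(d,k)$ be the class of families for which the entire function $Z(z)=\int e^{zU}d\pi_0$ has at most $k$ zeros in $\Omega$, counted with multiplicity. Zeros occur in conjugate pairs, so we take $k$ even.

For $b>0$, let $u$ be the harmonic measure of $I$ in $\Omega$. This is the continuous function that equals 1 on $I$, vanishes on $\partial\Omega$ and is harmonic in between. Put

$$
\omega=u(1)\in(0,1),\qquad \kappa=\frac{k+2}{\omega}-1 .
$$

The lower bounds use only families with the properties that Geyer had in mind. Call a family *regular* if its kernels are reversible and, as measures,

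$$
P_\theta(x,\cdot)\le e^{3d|\theta-\theta'|}P_{\theta'}(x,\cdot)\quad\text{for all }\theta,\theta',
\qquad
P_\theta(x,\cdot)\ge\tfrac12\pi_\theta\quad\text{for }\theta\in I.
$$

Call it *ideal* if $P_\theta(x,\cdot)=\pi_\theta$ for all $\theta$ and $x$. An ideal family is regular and has $\tau=1$.

**THEOREM 2.1.** *Fix $b>0$, $\Omega$, $k$, $\gamma>0$ and $0<\varepsilon\le1/4$.*

*(a) There is an experiment that is $\varepsilon$-sure on $\mathcal F(d,k)$ and, on every member with relaxation time at most $\tau$, stops with probability at least $1-\varepsilon$ within*

$$
C\{d^{\kappa+\gamma}+\tau d\log\log(8\tau d)\}
$$

*requests. The experiment does not use $\tau$, and $C$ depends only on the fixed quantities.*

*(b) For all large $d$ there is an ideal family in $\mathcal F(d,k)$ with the following property. Every experiment that is $\varepsilon$-sure on the regular members of $\mathcal F(d,k)$ has probability less than $3/4$ of stopping on this family within $d^{\kappa-\gamma}$ requests.*

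**THEOREM 2.2.** *For $b=0$, Theorem 2.1 holds with $\exp(C\log^2d)$ and $\exp(c\log^2d)$ in place of $d^{\kappa+\gamma}$ and $d^{\kappa-\gamma}$, for some $C,c>0$.*

**THEOREM 2.3.** *For $0\le b<1$ and the class of all families with $|U|\le d$, Theorem 2.1 holds with $e^{Cd}$ and $e^{cd}$ in those places.*

**Remark 2.1.** Exact trusted draws are only a convenience. Given a known mixing bound on $I$, the $i$th draw can be replaced by a run accurate to $\varepsilon/(2i^2)$ in total variation. This changes every probability by at most $\varepsilon$.

Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds. Throughout, $C$ and $c$ denote positive constants that may change from line to line and do not depend on $d$, $\tau$ or the family. Dependence on $\varepsilon$ is shown explicitly from now on. The potential theory used is in Ransford (1995).

## 3. ESTIMATING THE NORMALIZING CONSTANT

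### 3.1 Harmonic Measure

Let $b>0$. Let $\psi$ map $\Omega$ conformally onto the unit disk, taking real points to real points, and put

$$
B_s(z)=\frac{\psi(z)-\psi(s)}{1-\psi(s)\psi(z)},\qquad s\in I.
$$

Then $-\log|B_s|$ is the Green function of $\Omega$ with pole $s$. The function $u$ is superharmonic, is harmonic off $I$ and vanishes on $\partial\Omega$. The Riesz decomposition therefore gives a finite positive measure $\mu$ on $I$ with

$$
u(z)=-\int_I\log|B_s(z)|\,d\mu(s). \tag{3.1}
$$

In particular $u$ decreases on $[b,1]$, so $u\ge\omega$ on $[0,1]$.

Given $0<w<\omega$, choose a symmetric open convex polygon $\Omega_1$, with closure in $\Omega$, that contains the compact set $\{u\ge(\omega-w)/2\}$. By the maximum principle, the harmonic measure $u_1$ of $I$ in $\Omega_1$ is at least $u-(\omega-w)/2$. Hence for some $\delta>0$,

$$
\operatorname{dist}(z,[0,1])\le2\delta\quad\Longrightarrow\quad z\in\Omega_1\ \text{ and }\ u_1(z)\ge w. \tag{3.2}
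$$

We will use the two-constants theorem: an analytic function bounded by $M$ on $\Omega_1$ and by $tM$ on $I$, where $t\le1$, is bounded by $Mt^{u_1(z)}$ at $z$.

### 3.2 Removing the Zeros

**LEMMA 3.1.** *For a family in $\mathcal F(d,k)$, let $q$ be the monic polynomial whose roots are the zeros of $Z$ in $\Omega$. Then $Z=qe^G$, where $G$ is analytic on $\Omega$ and real at real points. On each fixed compact subset of $\Omega$ we have $|G|\le Cd$. For $0\le\theta\le1$,*

$$
q(\theta)\ge cd^{-k/2},\qquad \operatorname{Var}_{\pi_\theta}U\le Cd. \tag{3.3}
$$

*Proof.* The roots of $q$ are nonreal conjugate pairs, so $q>0$ on the real line. Since $|Z(z)|\le e^{d|z|}$, the maximum principle on a large fixed circle gives $|Z/q|\le e^{Cd}$ on $\Omega$. Thus $G=\log(Z/q)$ satisfies $\operatorname{Re}G\le Cd$ and $G(0)=-\log q(0)\ge-C$. The Borel–Carathéodory inequality, applied after a conformal map to the disk, gives the bound on $|G|$. Cauchy's estimate then gives $|G''|\le Cd$ near $[0,1]$.

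Because $G'(\theta)$ is real, $\operatorname{Re}G(\theta+iy)\ge G(\theta)-Cdy^2$ for small real $y$. Because $\pi_0$ is a positive measure, $|Z(\theta+iy)|\le Z(\theta)$. Therefore

$$
|q(\theta+iy)|\le Cq(\theta),\qquad |y|\le cd^{-1/2}.
$$

All norms on polynomials of degree at most $k$ are equivalent, so $|q^{(j)}(\theta)|\le Cd^{j/2}q(\theta)$ for every $j$. Taking $j=\deg q$ gives the first part of (3.3). Taking $j=1,2$ gives the second, since the variance is $(\log q)''+G''$. ∎

### 3.3 Stability of the Continuation

Fix a constant $K$. Call $\tilde Z=\tilde qe^{\tilde G}$ a *candidate* if

- $\tilde q$ is a real monic polynomial of degree at most $k$ with coefficients bounded by $K$;
- $\tilde G$ is analytic with $|\tilde G|\le Kd$ on $\Omega_1$;
- $\tilde Z$ is positive on $I$.

**LEMMA 3.2.** *Assume (3.2). Let the family be in $\mathcal F(d,k)$, and let $\tilde Z$ be a candidate with $|\log\tilde Z-\log Z|\le\eta\le1$ on $I$. If*

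$$
\Delta=b^{-2k}\,d\,(\eta/d)^w\le1,
$$

*then $|\tilde Z/Z-1|\le Cd^{k/2}\Delta$ on $[0,1]$. The constant depends only on $\Omega$, $\Omega_1$, $\delta$, $k$ and $K$.*

*Proof.* Define an analytic function $\Phi$ on $\Omega_1$ by $\Phi(0)=0$ and

$$
\Phi'=q\tilde q\,\{\log(\tilde Z/Z)\}'=q\tilde q'-q'\tilde q+q\tilde q\,(\tilde G-G)'. \tag{3.4}
$$

Integrating the middle expression by parts gives $|\Phi|\le C\eta$ on $I$. Integrating the last expression by parts along a segment from 0 gives $|\Phi|\le Cd$ on $\Omega_1$. By the two-constants theorem and Cauchy's estimate, $|\Phi'|\le Cd(\eta/d)^w$ within distance $\delta$ of $[0,1]$.

The polynomial $q\tilde q$ has at most $2k$ roots. Choose $r\in[\delta/2,\delta]$ so that the closed curve $\Gamma=\{z:\operatorname{dist}(z,[0,1])=r\}$ stays at distance at least $c$ from all of them. Choose $s\in I$ at distance at least $cb$ from all their real parts. Then $|q\tilde q|\ge cb^{2k}$ on $\Gamma$ and on the vertical segment from $s$ to $\Gamma$.

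Integrate the logarithmic derivative in (3.4) along these curves, starting at $s$. Since $\eta\le\Delta\le1$, this gives $|\tilde Z/Z-1|\le C\Delta$ on $\Gamma$. The function

$$
q\,(\tilde Z/Z-1)=\tilde qe^{\tilde G-G}-q
$$

is analytic inside $\Gamma$, so it is bounded there by $C\Delta$. Dividing by $q$ and using (3.3) finishes the proof. ∎

### 3.4 The Estimator

**THEOREM 3.3.** *Fix $b$, $\Omega$, $k$ and $\gamma>0$, and let $0<\varepsilon<1$. There is an estimator $\hat Z$, using trusted draws only, such that for every family in $\mathcal F(d,k)$*

$$
\Pr\Bigl(\sup_{0\le\theta\le1}|\hat Z(\theta)/Z(\theta)-1|\le\varepsilon\Bigr)\ge1-\varepsilon .
$$

*If $b>0$, it uses at most $C\varepsilon^{-C}d^{\kappa+\gamma}$ draws and computing time polynomial in $d$ and $1/\varepsilon$. If $b=0$, it uses at most $\exp\{C\log d\,\log(d/\varepsilon)\}$ draws.*

*Proof.* Suppose first that $b>0$. Choose $w<\omega$ with $(k+2)/w-1\le\kappa+\gamma$, and put

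$$
\eta=d\,(c\varepsilon d^{-1-k/2})^{1/w},\qquad N=\lceil Cd/(\varepsilon\eta^2)\rceil ,
$$

with $c$ small and $C$ large. Then $N\le C\varepsilon^{-C}d^{\kappa+\gamma}$.

We estimate $\log Z$ on $I$ by path sampling (Gelman and Meng, 1998). Draw $X_i$ from $\pi_{ib/N}$ for $1\le i\le N$, and set

$$
\hat\ell(\theta)=\frac bN\sum_{i\le N\theta/b}U(X_i),\qquad\theta\in I.
$$

The mean of $U$ under $\pi_\theta$ is $(\log Z)'(\theta)$, which is increasing and bounded by $d$. So the bias of $\hat\ell$ as an estimate of $\log Z$ is at most $3d/N$. By (3.3) and Kolmogorov's maximal inequality, with probability at least $1-\varepsilon$,

$$
\sup_I|\hat\ell-\log Z|\le\eta. \tag{3.5}
$$

Assume (3.5) from now on. It remains to fit a candidate to $\hat\ell$.

Put $h=c\eta d^{-k-1}$, and take meshes of spacing at most $h$ on $I$ and on $\partial\Omega_1$. List the real monic polynomials $\tilde q$ of degree at most $k$ whose other coefficients lie in $h\mathbb Z\cap[-C,C]$. Keep those that are at least half the lower bound in (3.3) on the mesh of $I$. For each of them, seek a real polynomial $\tilde G$ of degree at most $C\log(d/\eta)$ such that

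$$
\begin{aligned}
|\operatorname{Re}\tilde G|,\ |\operatorname{Im}\tilde G|&\le Cd &&\text{on the mesh of }\partial\Omega_1,\\
|\log\tilde q+\tilde G-\hat\ell\,|&\le2\eta &&\text{on the mesh of }I.
\end{aligned}
$$

For fixed $k$, these are polynomially many linear programs of polynomial size. Let $\hat Z=\tilde qe^{\tilde G}$ be the first solution found, or $\hat Z=1$ if there is none.

A solution exists. By (3.3), rounding the coefficients of $q$ changes $\log q$ by at most $\eta/4$ on $I$. Also $G$ is bounded by $Cd$ on a fixed neighborhood of $\overline\Omega_1$. The Bernstein–Walsh theorem therefore approximates it within $\eta/4$ on $\overline\Omega_1$ by a real polynomial of the stated degree.

Conversely, consider any solution. Markov's inequality for the derivative of a polynomial, applied on each side of the polygon, extends the bound $|\tilde G|\le Cd$ from the mesh to $\partial\Omega_1$, with a larger constant. The maximum principle extends it to $\Omega_1$. Since $\tilde q'$ is bounded, $\tilde q\ge cd^{-k/2}$ on all of $I$. Thus $\hat Z$ is a candidate for a fixed $K$. Both $\log\hat Z$ and $\log Z$ have Lipschitz constant at most $C(d+d^{k/2})$ on $I$, so they differ there by at most $4\eta$. Lemma 3.2 and the choice of $\eta$ give the result.

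Now let $b=0$. Average $e^{\theta U}$ over $N$ draws from $\pi_0$. For $0\le\theta\le1/d$, the derivative of this average is unbiased for $Z'(\theta)$ and has standard deviation at most $ed/\sqrt N$. The expected largest error of the average on $[0,1/d]$ is therefore at most $e/\sqrt N$. Since $Z\ge1/e$ there, the logarithm of the average satisfies (3.5) on $[0,1/d]$ with probability at least $1-\varepsilon$ once $N\ge C/(\varepsilon\eta)^2$.

Fix $\Omega_1$ and $\delta$. The Green potential in $\Omega_1$ of the uniform distribution on $[0,1/d]$ is at most $C\log d$ everywhere, and at least $c$ within distance $2\delta$ of $[0,1]$. By the maximum principle, (3.2) holds for this interval with $w=c/\log d$. Fit a candidate as before and apply Lemma 3.2 with $1/d$ in place of $b$. It suffices to take $\eta=\exp\{-C\log d\,\log(d/\varepsilon)\}$. ∎

No property of the untrusted samplers has been used. In particular, Theorem 3.3 approximates the log likelihood $\theta U(x)-\log Z(\theta)$ uniformly on $[0,1]$, including parameter values at which no sampler is available.

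### 3.5 An Example

The $p$-spin model on $\{-1,1\}^n$, for fixed $p\ge2$, has $\pi_0$ uniform and $U=\beta S$, where

$$
S(\sigma)=n^{-(p-1)/2}\sum_{i_1,\dots,i_p\ \mathrm{distinct}}g_{i_1\cdots i_p}\,\sigma_{i_1}\cdots\sigma_{i_p}
$$

and the couplings $g$ are independent standard normal variables. Put

$$
\Lambda(r)=\tfrac12\{(1+r)\log(1+r)+(1-r)\log(1-r)\},\qquad
\beta_p^2=\inf_{0<r\le1}\Lambda(r)/r^p .
$$

In the second-moment regime, Bencs et al. (2025) approximate $Z$ deterministically in quasipolynomial time. Simulation gives polynomial time.

**COROLLARY 3.4.** *Fix $p$, $0<\beta<\beta_p$ and $\alpha>0$. There is a randomized algorithm, running in time polynomial in $n$ and $1/\varepsilon$, with the following property. For large $n$, outside a set of couplings of probability at most $\alpha$, it estimates $Z(1)$ to relative error $\varepsilon$ with probability at least $1-\varepsilon$. The degree of the polynomial depends on $p$, $\beta$ and $\alpha$.*

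*Proof.* We count zeros by Jensen's formula, following Bencs et al. Choose $1<\rho_1<\rho_2<\beta_p/\beta$, and let $\Omega$ be the disk $|z|<\rho_1$.

The covariance of $S(\sigma)$ and $S(\sigma')$ is $nr^p+O(1)$, where $r=\sigma\cdot\sigma'/n$. For independent uniform $\sigma$ and $\sigma'$, Chernoff's bound gives $\Pr\{n\Lambda(r)\ge t\}\le2e^{-t}$. Let $v$ be the variance of $S(\sigma)$ over the couplings. For $|z|=\rho_2$,

$$
E\,\bigl|Z(z)e^{-z^2\beta^2v/2}\bigr|^2
\le C\,E\exp\{(\rho_2\beta/\beta_p)^2\,n\Lambda(r)\}\le C .
$$

The function inside the modulus equals 1 at the origin. By Jensen's formula, the expected number of its zeros in $\Omega$ is bounded. So for a suitable fixed $k$ there are at most $k$ zeros, except with probability $\alpha/2$. A union bound gives $|U|\le2\beta n$ with probability tending to one.

For the trusted draws we use two results from Anari et al. (2024); see also Adhikari et al. (2024). First, the random-scan Gibbs sampler on the cube has relaxation time $O(n)$ if the Hessian of the multilinear log density has norm below an absolute constant at every vertex. Second, with probability tending to one, these norms for $S$ are bounded by a constant depending only on $p$. Hence there is a fixed $b>0$ for which trusted draws can be simulated in polynomial time. Apply Theorem 3.3 and Remark 2.1, each with $\varepsilon/2$. ∎

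For large $p$, this range of $\beta$ includes values at which the target shatters into many separated clusters (El Alaoui, 2024). Thus a bound on zeros can hold well beyond the range of rapid mixing, and there is something for a diagnostic to decide.

## 4. CHOOSING THE RUN LENGTH

An *annealed run* of length $T$ starts with $X_0\sim\pi_0$ and takes $X_j\sim P_{j/T}(X_{j-1},\cdot)$ for $1\le j\le T$. Its weight is

$$
W=\exp\Bigl\{\frac1T\sum_{j=0}^{T-1}U(X_j)\Bigr\}.
$$

Reweighting by $e^{U/T}$ carries $Z(\theta)\pi_\theta$ to $Z(\theta+1/T)\pi_{\theta+1/T}$, and the next transition preserves that measure. By induction, $E[W;\,X_T\in A]=Z(1)\pi_1(A)$. It follows that

$$
\Pr(X_T\in A)-\pi_1(A)\le s_T:=E\{1-W/Z(1)\}_+ . \tag{4.1}
$$

The shortfall $s_T$ is the mean of a variable between 0 and 1. Once $Z(1)$ is known, it can be estimated with no assumption about mixing.

**LEMMA 4.1.** *For a family in $\mathcal F(d,k)$ with relaxation time at most $\tau$, and for $T\ge2\tau d$, we have $s_T^2\le C\tau d/T$.*

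*Proof.* Write $\theta_j=j/T$, and let $\nu_j$ be the law of $X_j$. For a signed measure $\nu$, let $\|\nu\|_j$ be the norm of $d\nu/d\pi_{\theta_j}$ in $L^2(\pi_{\theta_j})$. Consecutive densities have ratio at most $e^{2d/T}$, so $\|\nu\|_{j+1}\le e^{d/T}\|\nu\|_j$. For $j\le T-2$, the variance bound in (3.3) gives

$$
\|\pi_{\theta_{j+1}}-\pi_{\theta_j}\|_j^2
=\frac{Z(\theta_{j+2})Z(\theta_j)}{Z(\theta_{j+1})^2}-1\le\frac{Cd}{T^2}.
$$

Thus the distances $a_j=\|\nu_j-\pi_{\theta_j}\|_j$ satisfy $a_0=0$ and

$$
a_{j+1}\le(1-1/\tau)\,e^{d/T}(a_j+C\sqrt d/T)\le e^{-1/(2\tau)}(a_j+C\sqrt d/T).
$$

Hence $a_j\le C\tau\sqrt d/T$ for $j<T$. By the Cauchy–Schwarz inequality and (3.3),

$$
|EU(X_j)-(\log Z)'(\theta_j)|\le C\tau d/T .
$$

The Riemann sum of $(\log Z)'$ differs from $\log Z(1)$ by at most $2d/T$. Therefore $E\log\{Z(1)/W\}\le C\tau d/T$.

This expectation is the relative entropy of the law of the run with respect to its reweighting by $W/Z(1)$. The total variation distance between those two laws is $s_T$, so Pinsker's inequality finishes the proof. ∎

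The diagnostic can now be stated. Put $\varepsilon'=\varepsilon/10$.

1. Compute $\hat Z(1)$ by Theorem 3.3 with accuracy $\varepsilon'$. If it is not positive, replace it by 1.
2. For $i=1,2,\dots$, make $\lceil\varepsilon'^{-2}\log(4i^2/\varepsilon')\rceil$ independent annealed runs of length $T=2^i$. Accept the first $T$ for which the average of $\{1-W/\hat Z(1)\}_+$ is at most $3\varepsilon'$.
3. Make one more run of the accepted length and return its last state.

When step 1 succeeds, replacing $Z(1)$ by $\hat Z(1)$ changes each term of the average by at most $\varepsilon'$. By Hoeffding's inequality and a union bound, with probability at least $1-2\varepsilon'$ every average in step 2 is within $2\varepsilon'$ of the corresponding $s_T$.

On that event an accepted $T$ has $s_T\le5\varepsilon'$. So (4.1) gives (2.1) with $7\varepsilon'$ in place of $\varepsilon$, whatever the kernels are. On the same event, step 2 ends no later than the first $T$ with $s_T\le\varepsilon'$. By Lemma 4.1 this $T$ is at most $C\tau d/\varepsilon^2$. Adding the lengths of the runs proves part (a) of Theorems 2.1 and 2.2.

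Part (a) of Theorem 2.3 is rejection sampling. Accept a draw from $\pi_0$ with probability $e^{U-d}\ge e^{-2d}$.

**Remark 4.1.** The diagnostic also calibrates ordinary runs of $P_1$. For $0\le g\le1$, repeated annealed runs of the accepted length estimate $\int g\,d\pi_1$ to within $O(\varepsilon)$. The mean absolute error of an ordinary run, for any given length, start and burn-in, can then be measured to the same order by replication.

## 5. LOWER BOUNDS

### 5.1 Hidden States

Each lower bound compares two families, A and B, with the same state space and the same statistic $U$. The space is divided into a visible part $V$ and a hidden part $H$. Family A is ideal and gives $H$ probability zero. Family B has kernels

$$
P_\theta(x,\cdot)=(1-\alpha_\theta)\,\pi^B_\theta(\,\cdot\mid\text{the part containing }x)+\alpha_\theta\,\pi^B_\theta,
\qquad \alpha_\theta=\tfrac12e^{-d(\theta-b)_+}. \tag{5.1}
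$$

These kernels are reversible. Both $\log\alpha_\theta$ and $\log(1-\alpha_\theta)$ are $d$-Lipschitz in $\theta$, and the log densities are $2d$-Lipschitz. So B is regular.

**LEMMA 5.1.** *Suppose that, as $d\to\infty$, we have $\pi_1^B(V)\to0$ and*

$$
N\sup_{0\le\theta\le1}\Bigl\{\alpha_\theta\pi_\theta^B(H)+\mathrm{KL}\bigl(\pi_\theta^B(\cdot\mid V)\,\big\|\,\pi_\theta^A\bigr)\Bigr\}\to0. \tag{5.2}
$$

*Then an experiment that is $1/4$-sure on both families stops on A within $N$ requests with probability at most $1/2+o(1)$.*

*Proof.* Under B, as long as only visible states have appeared, a request returns a hidden state with probability at most $2\alpha_\theta\pi^B_\theta(H)$. Otherwise it returns a draw from $\pi^B_\theta(\cdot\mid V)$. Up to $o(1)$ in total variation, we may therefore answer all $N$ requests from these conditional laws. The chain rule for relative entropy and Pinsker's inequality then show that the records of the first $N$ requests under A and B differ by $o(1)$ in total variation.

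By (2.1), stopping within $N$ requests with $Y\in V$ has probability at most $1/4+o(1)$ under B, and hence under A. Stopping with $Y\in H$ has probability at most $1/4$ under A. ∎

For Theorem 2.3(b), let $V$ and $H$ be single points with $U=0$ and $U=d$, respectively. Give $H$ odds $e^{-d(1+b)/2}$ under $\pi_0^B$. Then $\pi_1^B(V)\to0$, and the supremum in (5.2) is at most $e^{-d(1-b)/2}$. This completes the proof of Theorem 2.3.

In that example $Z$ has of order $d$ zeros in $\Omega$. The remaining task is to hide states without creating more than $k$ zeros.

### 5.2 Families with Prescribed Zeros

Put $\rho=\sup_\Omega|z|$, $L=10\rho$ and $n=d/L$. Let $\phi$ be the normal density with mean 0 and variance $1/n$. Given a nonzero polynomial $R$ that is nonnegative on the real line, let $x\in[-L,L]$ have density proportional to $R(x)\phi(x)$ under $\pi_0$, and put $U=nx$. Then $|U|\le d$, and under $\pi_\theta$ the density of $x$ is proportional to $R(x)\phi(x-\theta)$.

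**LEMMA 5.2.** *Suppose that $R$ has degree $m=o(d)$ and no root within a fixed distance $s>0$ of $\partial\Omega$. Then, for large $d$, $Z$ and $R$ have the same number of zeros in $\Omega$. Moreover,*

$$
|R(x)|\le|R(z)|\,e^{m|x-z|/s},\qquad x\in\mathbb R,\ z\in\partial\Omega. \tag{5.3}
$$

*Proof.* Factoring $R$ gives (5.3). With $\xi$ standard normal,

$$
\int_{\mathbb R}e^{znx}R(x)\phi(x)\,dx=e^{nz^2/2}\bar R(z),\qquad \bar R(z)=E\,R(z+\xi/\sqrt n). \tag{5.4}
$$

Let $r_1,\dots,r_m$ be the roots of $R$. For $z\in\partial\Omega$, put $t_j=1/\{\sqrt n(z-r_j)\}$, so that $\bar R(z)/R(z)=E\prod_j(1+t_j\xi)$.

This expression is symmetric in the $t_j$ and affine in each. By the Grace–Walsh–Szegő theorem (Rahman and Schmeisser, 2002), the value of such an expression at points of a disk is also attained with all arguments equal to a single point of that disk. So for some $|t|\le1/(s\sqrt n)$,

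$$
\frac{\bar R(z)}{R(z)}=E(1+t\xi)^m=\prod_{l=1}^m(1+ith_l).
$$

Here the $h_l$ are the roots of the Hermite polynomial $y\mapsto E(y+i\xi)^m$, which lie in $[-2\sqrt m,2\sqrt m]$. Since $m=o(n)$, we get $|\bar R|\ge2^{-m}|R|$ on $\partial\Omega$ for large $d$. The same bound holds as the variance of $\xi$ decreases to zero. By the argument principle, $\bar R$ and $R$ have equally many zeros in $\Omega$.

On $\partial\Omega$, the modulus of (5.4) is at least $e^{-nL^2/200}2^{-m}|R(z)|$. By (5.3), the part of the integral over $|x|>L$ has modulus at most $e^{-nL^2/4}|R(z)|$. By Rouché's theorem, removing that part does not change the number of zeros. What remains is a constant multiple of $Z$. ∎

From now on the state space is $[-L,L]\times\{0,1\}$, and the second coordinate equals 1 on $H$. Family A will use a polynomial $q$, and family B a polynomial $R$. In B, the weight $R$ will be split into a visible weight $v$ and a hidden weight $R-v\ge0$. The split does not affect $Z$.

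We also need a polynomial substitute for the exponential function. For large $M$, let $\Psi_M$ be its Taylor polynomial of degree $2\lceil5M\rceil$. Having even degree, $\Psi_M$ is positive on the real line. The bound $j!\ge(j/e)^j$ gives

$$
|\Psi_M(z)e^{-z}-1|\le e^{-M},\qquad |z|\le M. \tag{5.5}
$$

### 5.3 A Trusted Interval

We prove Theorem 2.1(b). Let $\lambda>0$ be a small constant, to be chosen in terms of $\gamma$.

**An extremal polynomial.** There are a real polynomial $F_0$ and a number $t>0$ such that

$$
|F_0|<1\ \text{on }\overline\Omega,\qquad
|F_0|<e^{-t(1-\lambda)}\ \text{on }I,\qquad
|F_0(1)|>e^{-t(\omega+\lambda)}. \tag{5.6}
$$

To see this, take points $s_1,\dots,s_r\in I$ whose empirical distribution tends to $\mu/\mu(I)$ as $r\to\infty$, with $\mu$ as in (3.1). Put $B=\prod_iB_{s_i}$ and $t=r/\mu(I)$. Then $-t^{-1}\log|B(1)|\to\omega$.

If the Green function is truncated at any fixed height, the corresponding discrete potentials converge uniformly on $I$. As the height increases, their limits increase to $u=1$, uniformly on $I$ by Dini's theorem. So $B$ satisfies the last two inequalities of (5.6) for large $r$. It is continuous and bounded by 1 on $\overline\Omega$. Shrink it slightly, approximate it by a polynomial using Mergelyan's theorem, and take real parts of the coefficients. This gives $F_0$.

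Fix an open set $\Omega'\supset\overline\Omega$ on which $|F_0|<1$. Fix $\delta>0$ so that the closed complex $3\delta$-neighborhoods of $I$ and of 1 are disjoint, lie in $\Omega$, and satisfy the respective inequalities of (5.6). Let $j$ be the largest integer with $2jt(\omega+\lambda)\le(1+k/2-3\lambda)\log d$, and put

$$
F=d^{1-\lambda}F_0^{2j}.
$$

This polynomial has degree $O(\log d)$, is nonnegative on the real line, and satisfies

$$
\begin{aligned}
|F|&\le d^{1-\lambda}&&\text{on }\Omega',\\
|F|&\ge d^{-k/2+2\lambda}&&\text{within }3\delta\text{ of }1,\\
|F|&\le\eta:=Cd^{\,1-(1+k/2-3\lambda)(1-\lambda)/(\omega+\lambda)}&&\text{within }3\delta\text{ of }I.
\end{aligned} \tag{5.7}
$$

Choose $\lambda$ so small that $\eta\to0$ and $\eta^2/d\le Cd^{-\kappa+\gamma/2}$.

**Moving the zeros.** Let $q(z)=(z-1)^k$. If $k=0$, put $a=0$ and $h=D=0$. If $k\ge2$, put

$$
a=d^{-k/2+\lambda},\qquad h=\log(1+a/q).
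$$

For large $d$, the function $h$ is analytic and $O(a)$ on $|z-1|>\delta/2$, and it vanishes at infinity. Replacing $q$ by $q+a$ adds a relatively large weight near $x=1$. To cancel the effect of this change near $I$, define

$$
D(z)=\frac1{2\pi i}\oint_{|\zeta-1|=r}h(\zeta)\Bigl\{1-\frac{F(z)}{F(\zeta)}\Bigr\}\frac{d\zeta}{z-\zeta},
\qquad\delta\le r\le3\delta .
$$

This is a real polynomial of degree less than that of $F$, and it does not depend on $r$. By Cauchy's formula, the term 1 in the braces contributes $h(z)$ when $z$ is outside the circle and 0 when $z$ is inside. On the circle, $|h/F|\le Cd^{-\lambda}$. Taking $r=\delta$ and then $r=3\delta$, we obtain for large $d$

$$
|D-h|\le\tfrac12|F|\quad\text{if }|z-1|\ge2\delta,
\qquad
|D|\le\tfrac12|F|\quad\text{if }|z-1|\le2\delta. \tag{5.8}
$$

These inequalities are trivial when $k=0$.

Put $M=2d^{1-\lambda}$, so that $|F-D|\le M$ on $\Omega'$, and define

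$$
R=(1+2e^{-M})\,(q+a)\,\Psi_M(F-D).
$$

Then $R$ is positive on the real line and has degree $O(M\log d)=o(d)$. By (5.5), on $\Omega'$,

$$
R=(q+a)\,e^{F-D}\{1+O(e^{-M})\}, \tag{5.9}
$$

and the last factor is at least 1 at real points. Thus the zeros of $R$ in $\Omega'$ are the $k$ roots of $q+a$, which tend to 1. By Lemma 5.2, both $q$ and $R$ give members of $\mathcal F(d,k)$. By (5.3), $R\le e^{o(d)}$ on $[-L,L]$.

Let $J=[-2\delta,1+2\delta]$ and $\ell=\log(R/q)$. For $|z-1|\ge2\delta$, (5.9) reads $\ell=F+(h-D)+O(e^{-M})$. Together with (5.7) and (5.8), this and (5.9) give three facts:

1. $R\ge q$ on $J$.
2. $R\ge d^{-k/2+\lambda}$ on $[1-2\delta,1+2\delta]$. This comes from the factor $q+a$ when $k\ge2$, and from $e^F$ when $k=0$.
3. $|\ell|\le2\eta$ on the complex $3\delta$-neighborhood of $I$. By Cauchy's estimate, $|\ell'|\le C\eta$ on $[-2\delta,b+2\delta]$.

**The two families.** Fix a Lipschitz function $\chi$ with values in $[0,1]$ that equals 1 on $[-\delta,b+\delta]$ and vanishes outside $[-2\delta,b+2\delta]$. Let A be the ideal family with weight $q$. Let B have the kernels (5.1), total weight $R$, and visible weight

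$$
v=qe^{\chi\ell}\ \text{ on }J,\qquad v=0\ \text{ off }J.
$$

By the first fact, $v\le R$. We check the hypotheses of Lemma 5.1.

First, $\int v(x)\phi(x-1)\,dx\le Cd^{-k/2}$. By the second fact, the corresponding integral of $R$ is at least $cd^{-k/2+\lambda}$. So $\pi_1^B(V)\to0$.

Next, the hidden weight vanishes on $[-\delta,b+\delta]$ and is at most $e^{o(d)}$ elsewhere. The integral of $R(x)\phi(x-\theta)$ is at least $cd^{-k/2}$ for every $\theta\in[0,1]$. The normal tail bound therefore gives $\pi_\theta^B(H)\le e^{-cd}$ for $\theta\le b+\delta/2$. For larger $\theta$ we have $\alpha_\theta\le e^{-cd}$.

Finally, the density of $\pi_\theta^B(\cdot\mid V)$ with respect to $\pi_\theta^A(\cdot\mid x\in J)$ is proportional to $e^{\chi\ell}$. This function is at least 1, and by the third fact it is $C\eta$-Lipschitz. Under $\pi_\theta^A$, the probability that $x\notin J$ is at most $e^{-cd}$. Also $E(x-\theta)^2\le C/d$, because $E\{\xi^2(y+\xi)^k\}\le C\,E(y+\xi)^k$ for all real $y$. Bounding relative entropy by the chi-square divergence gives

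$$
\mathrm{KL}\bigl(\pi_\theta^B(\cdot\mid V)\,\big\|\,\pi_\theta^A\bigr)
\le C\eta^2/d+Ce^{-cd}\le Cd^{-\kappa+\gamma/2}.
$$

So (5.2) holds with $N=d^{\kappa-\gamma}$, and Theorem 2.1 is proved. ∎

Since $\kappa>1$, the exponent in Theorem 3.3 is also optimal, for any fixed $\varepsilon\le1/40$. An estimator with a smaller exponent, inserted in the procedure of Section 4, would contradict Theorem 2.1(b).

### 5.4 A Single Trusted Sampler

For Theorem 2.2(b), let $j$ be the largest integer with $(2\rho)^{2j}\le d^{1/8}$, and put

$$
M=d^{1/4},\qquad F(z)=M\Bigl(\frac z{2\rho}\Bigr)^{2j},\qquad R=\Psi_M(F),\qquad q=v=1 .
$$

On the real line $1+F\le R\le e^F$. The degree of $R$ is $O(d^{1/4}\log d)$, and by (5.5) it has no zero in $|z|\le2\rho$. By Lemma 5.2, both families belong to $\mathcal F(d,0)$.

The relative entropy in (5.2) is zero. Since $R\ge d^{1/8}$ for $x\ge1$, we have $\pi_1^B(V)\to0$. For $\theta\ge d^{-1/3}$ we have $\alpha_\theta\le\exp(-d^{2/3})$. For smaller $\theta$, split the hidden weight at $|x|=2d^{-1/3}$ and use (5.3) on the outer part. This gives

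$$
\pi_\theta^B(H)\le CM\,d^{-2j/3}+\exp(Cd^{1/4}\log d-cd^{1/3})\le\exp(-c\log^2d),
$$

because $j\ge c\log d$. Lemma 5.1 completes the proof of Theorem 2.2. ∎

## 6. GENERAL DISCUSSION

Geyer's proposal has two ingredients, a trusted sampler and a gradual passage to the sampler of interest, and they do different jobs. The passage produces samples and measures how much mass the runs have reached. It cannot show how much mass there is. That information comes from the trusted draws together with the bound on zeros. By Theorem 2.1(b), comparing intermediate runs with one another cannot lower the worst-case exponent, even when each of those runs consists of independent exact draws.

The results have limits. The bound on zeros is an assumption, and by Theorem 2.3 simulation cannot replace it at less than exponential cost. It is, however, an assumption about one function of one variable, and once established it serves for every choice of samplers. Such bounds are available for ferromagnets in a field (Lee and Yang, 1952), for matchings (Heilmann and Lieb, 1972) and for the spin glasses of Section 3.5. The exponent is large when the trusted interval is short or $\Omega$ is narrow, and no attempt has been made to control the constants. The lower bounds apply to experiments as defined in Section 2. They do not restrict methods that use the algebraic form of a density or special structure of a sampler.
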